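\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Removing the Greedy Bump Bias:\\ Exact Unbiasedness and Its Look-Elsewhere Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The amplitude fitted to a bump of unknown position is biased upward, and the usual corrections are approximations for strong signals. We ask whether the bias can be removed at every signal strength, and at what cost. We answer this for Gaussian noise and for Poisson counts on a known uniform background, and for any compact family of bounded line shapes of bounded support. We construct an exactly unbiased estimator of the signal yield and prove lower bounds that match its variance asymptotically, for all signal strengths at once.

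For a smooth bump of signal-to-noise ratio $Q$ in Gaussian noise, searched for in $N$ resolution cells, the optimal variance relative to a fixed-template fit is
\[
  1+o(1)+N^{1+o(1)}\exp\Bigl[-\tfrac12\bigl(Q-\sqrt{2\log N}\bigr)_+^2\Bigr].
\]
The last term is the trials factor times the probability of missing the signal. No estimator with asymptotically vanishing bias avoids it. Unbiasedness is therefore free above twice the discovery threshold and has a diverging cost below. In both noise models the transition occurs where the Chernoff information of the signal reaches $\log N$, whereas discovery requires this only of the Kullback--Leibler information. Above the transition, the optimal variance is set by the polynomial identities that the templates satisfy. For floating position and width it equals the Cram\'er--Rao bound.
\end{abstract}

\section{Introduction}

A search for a narrow resonance or a point source reports a significance and a signal strength. The freedom to move the template distorts both. For the significance this is the look-elsewhere effect, which has a standard correction \cite{Davies,GV}. For the strength it is an upward shift, which Dorigo \cite{Dorigo} calls the greedy bump bias. He showed that for a strong signal of signal-to-noise ratio $Q$, fitted with $D$ free template coordinates,
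\begin{equation}
  \E[\widehat Q-Q]\simeq\frac{D}{2Q}\simeq
  \frac12\frac{d}{du}\log{\rm TF}_0(u)\Big|_{u=Q},
  \label{eq:bridge}
\end{equation}
where ${\rm TF}_0$ is the null trials factor. For weaker signals, remote fluctuations add to the bias. In a search over $N$ resolution cells it reaches about $\sqrt{2\log N}$ at $Q=0$.

A bias matters most when many measurements are averaged, since averaging does not reduce it. One would like to remove it, and Eq.~\eqref{eq:bridge} does not say whether this can be done. It describes one estimator, so the link with the trials factor might be a peculiarity of maximum likelihood.

There is a crude unbiased estimator: add up the background-subtracted data over the whole search region. Its variance is of order $N$, however visible the signal is. Our question is whether an estimator can be as unbiased as this count and as precise as the fit.

It can, but only for signals well above the discovery threshold. In Gaussian noise a signal is found with probability tending to one once $Q$ exceeds $\sqrt{2\log N}$ by a fixed factor. Unbiased measurement at full precision requires
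\[
  Q>2\sqrt{2\log N}.
\]
Below this value, every estimator with vanishing bias has a variance that grows as a power of $N$. We determine that power, and one exactly unbiased estimator attains it at every $Q$. The look-elsewhere effect thus belongs to the estimation problem itself: when it is removed from the mean, it reappears in the variance. The same theorem holds for Poisson counts, with no Gaussian approximation.

Section~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:concept} explains the mechanism in a histogram. Section~\ref{sec:model} sets up the model and states the theorem. The lower bounds are proved in Sec.~\ref{sec:lower} and the estimator is built in Sec.~\ref{sec:upper}. Section~\ref{sec:examples} treats floating position and width and computes the thresholds. Section~\ref{sec:conclusions} concludes.

\section{Related work}
\label{sec:related}

\subsection{Optimization bias and its corrections}

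The gain in peak height from profiling appears in the power calculation of Siegmund and Worsley \cite{SW}. Vanderlinde et al.\ \cite{Vanderlinde} and Zubeldia et al.\ \cite{Zubeldia} correct for it in cluster surveys, using the approximation $\E\widehat Q\simeq\sqrt{Q^2+D}$. Dorigo \cite{Dorigo} derives Eq.~\eqref{eq:bridge}, isolates the contribution of remote peaks, and names Poisson likelihoods as an open direction. These works concern the maximized matched filter and do not bound what other estimators can do.

\subsection{Unbiased estimation near singular points}

Variance bounds for globally unbiased estimators go back to Barankin \cite{Barankin} and to Chapman and Robbins \cite{CR}. Liu and Brown \cite{LB} showed that a singular point can rule out unbiased estimators of finite variance. Kagan and Palamodov \cite{KP} recognized the role of polynomial constraints in unbiased estimation for exponential families.

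The closest antecedent is the work of Jung, Ben-Haim, Hlawatsch and Eldar \cite{Jung} on unbiased estimation of a sparse Gaussian mean vector. For one nonzero entry $Q$ among $N$, they bound the total variance below by $1+(N-2)e^{-Q^2}$. They also build estimators adapted to a given signal, from products of functions of different coordinates that have mean zero on all sparse vectors. Their bounds allow the estimator to be tuned to the true position, and the excess term above disappears at $Q\simeq\sqrt{\log N}$.

For sparse means, Derumigny and Schmidt-Hieber \cite{DS} prove that a small bias forces a polynomially larger variance. Collier, Comminges and Tsybakov \cite{CCT} give the minimax rate for their sum when bias is allowed.

\subsection{Position of the present work}

Several of our tools are known. The exponent $\Delta$ below is the free energy of a random energy model \cite{Derrida,BBM}, and it is equivalent to the classical error exponents of hypothesis testing \cite{Chernoff,Hoeffding}. Our global lower bound is a variant, for mixtures, of the Cauchy--Schwarz argument of \cite{Barankin,CR}. The construction uses inverse-probability weights \cite{HT}, data thinning \cite{Thinning}, and zero-mean products in the spirit of \cite{Jung}.

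Our contribution is the optimal variance of an unbiased estimator that must work at every position, together with one estimator that attains it for all signals. To our knowledge the Chernoff threshold is new, as is the existence of an exactly unbiased and asymptotically efficient estimator when the position and width float.

\section{Counting, fitting, and vetoing}
\label{sec:concept}

The mechanism can be seen in a histogram with $N$ independent unit-variance Gaussian bins $x_j$. One unknown bin $i$ has mean $Q$ and the others have mean zero. Take a threshold $u$ slightly above $\sqrt{2\log N}$, and count each bin only if no \emph{other} bin exceeds it:
\begin{equation}
  T=\frac1p\sum_j x_j\,\one\Bigl\{\max_{k\ne j}x_k\le u\Bigr\},
  \qquad p=\Phi(u)^{N-1}.
\end{equation}
The two factors in each term are independent. For $j\ne i$ the first has mean zero. For $j=i$ the second sees only background and has mean $p$. Hence $\E T=Q$ exactly, for every $Q$.

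If only the signal bin exceeds $u$, then $T=x_i/p\simeq x_i$, which is the fit. If no bin does, $T$ is the total count divided by $p$. This suggests
\begin{equation}
  \Var T\approx1+N\,\Phi(u-Q).
\end{equation}
The second term is negligible only when the signal is missed with probability below $1/N$. The threshold must then lie $\sqrt{2\log N}$ above the background and the same distance below the signal, which explains the factor two.

Two things remain to be shown. One is that no estimator does better. The other concerns continuous scans, where a bump straddles cells and the fit must weight the data by the line shape without bringing the bias back.

\section{Template model and main result}
\label{sec:model}

\subsection{Observation model}

The search region is the $d$-dimensional torus of integer side $L\ge4$ and volume $N=L^d$. Let $\mathcal G$ be a family of line shapes that is compact in $L^2$. Its members are nonnegative, uniformly bounded, supported in $[0,1]^d$, and of unit integral. No smoothness is assumed. A \emph{signal} is a function
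\[
  \mu=a\,g(\cdot-t),\qquad a\ge0,\quad g\in\mathcal G,
\]
with $a$, $g$ and the position $t$ all unknown. We estimate the yield $a=\int\mu$.

At exposure $n$ the data follow one of two models.
\begin{itemize}
\item \emph{Gaussian} ($\kappa=0$). We observe $X(f)=n\ip f\mu+\sqrt n\,W(f)$ for $f\in L^2$, where $W$ is white noise. The signal-to-noise ratio of \cite{Dorigo} is $Q=\sqrt n\,\|\mu\|$.
\item \emph{Poisson} ($\kappa=1$). We observe a Poisson process $\{x_l\}$ of intensity $n(1+\mu)$, and put $X(f)=\sum_lf(x_l)-n\int f$.
\end{itemize}
In both models, data in disjoint regions are independent and
\[
  \E_\mu X(f)=n\ip f\mu,\qquad \Var_\mu X(f)=n\int f^2(1+\kappa\mu).
\]
We let $n\to\infty$ with
\[
  n^{-1}\log N\to\tau\in[0,\infty).
\]
The case $\tau=0$ includes a strong signal in a fixed search range. For $\tau>0$ the signal and the largest background fluctuation have comparable size.

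\subsection{The global exponent}

Let $\Lambda_\mu$ be the likelihood ratio of $\mu$ against background only. For every real $\lambda$ we have $\E_0\Lambda_\mu^\lambda=e^{n\psi_\mu(\lambda)}$, where
\begin{equation}
  \psi_\mu(\lambda)=
  \begin{cases}
    \frac12\lambda(\lambda-1)\|\mu\|^2&\text{(Gaussian)},\\[1mm]
    \int[(1+\mu)^\lambda-1-\lambda\mu]&\text{(Poisson)}.
  \end{cases}
  \label{eq:psi}
\end{equation}
Define
\begin{equation}
  \Delta(\mu)=\inf_{0<\lambda\le1}\frac{\tau+\psi_\mu(\lambda)}{\lambda}.
  \label{eq:Delta}
\end{equation}
On signals of bounded yield, $\psi_\mu(\lambda)/\lambda$ is Lipschitz in $\mu\in L^2$, uniformly in $\lambda\in(0,1]$. So $\Delta$ is finite and continuous.

The Kullback--Leibler and Chernoff informations per unit exposure are $I_{\rm KL}=\psi_\mu'(1)$ and $I_{\rm C}=-\min_{[0,1]}\psi_\mu$. Since $\psi_\mu$ is convex and vanishes at $0$ and $1$, we have $\Delta\le\tau$ and
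\begin{equation}
  \Delta<\tau\iff I_{\rm KL}>\tau,\qquad
  \Delta<0\iff I_{\rm C}>\tau,\qquad
  \Delta>0\iff I_{\rm C}<\tau.
  \label{eq:signs}
\end{equation}

\subsection{The local variance}

A \emph{polynomial} on a cube $B\subset\R^d$ is a finite sum
\[
  F(\nu)=\sum_{k\ge1}\ip{f_k}{\nu^{\otimes k}},\qquad \nu\in L^2(B),
\]
with symmetric kernels $f_k\in L^2(B^k)$. We call $F$ \emph{calibrated} if $F(\nu)=\int\nu$ for every signal $\nu$ supported in $B$. The count $\int_B\nu$ is calibrated, and one may add to it any polynomial that vanishes on the signals. Propagation of errors assigns to $F$ the variance
\[
  v_\mu(F)=\int_B\bigl(\nabla F(\mu)\bigr)^2(1+\kappa\mu).
\]
For a nonzero signal at position $t$, put $B_\mu=t+[-1,2]^d$ and
\begin{equation}
  \sigma^2(\mu)=\inf\{v_\mu(F):F\text{ calibrated on }B_\mu\}.
  \label{eq:sigma}
\end{equation}

Any other cube $B$ containing the support of $\mu$ does at least as well. Given $F$ calibrated on $B_\mu$, set
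\begin{equation}
  \widetilde F(\nu)=\int_B\nu+\frac{\ip\nu\mu}{\|\mu\|^2}
  \Bigl(F(\nu\one_{B_\mu})-\int_B\nu\Bigr),\qquad\nu\in L^2(B).
  \label{eq:cube}
\end{equation}
Every signal is either orthogonal to $\mu$ or supported in $B_\mu$, so $\widetilde F$ is calibrated on $B$. Its gradient at $\mu$ is $\one_{B\cap B_\mu}\nabla F(\mu)$, so $v_\mu(\widetilde F)\le v_\mu(F)$.

\subsection{The cost of unbiasedness}

Neither $\Delta$ nor $\sigma^2$ depends on the position. For a given yield and shape, write
\[
  \mathcal V(T)=\sup_t\Var_{a g(\cdot-t)}T .
\]
Estimators may be randomized. Averaging over the randomization preserves the mean and does not increase the variance.

\begin{theorem}[Optimal unbiased estimation of the yield]
\label{thm:main}
The following hold in both noise models.
\begin{enumerate}
\item[(i)] If $T$ is unbiased and has finite variance at every signal, then $n\Var_\mu T\ge\sigma^2(\mu)$ for every $n$ and every signal $\mu\ne0$.
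\item[(ii)] Suppose that for each fixed yield and shape the bias of $T_n$ tends to zero, uniformly in the position. Then $\mathcal V(T_n)\ge e^{n(\Delta-o(1))}$ for every yield and shape with $\Delta>0$.
\item[(iii)] There is one sequence $T_n$, with $\E_\mu T_n=a$ for all $n$ and all signals, such that for every fixed yield $a\ge0$ and shape $g$,
\[
  n\mathcal V(T_n)\to\sigma^2\quad\text{if }\Delta<0,
  \qquad
  \mathcal V(T_n)\le e^{n(\Delta+o(1))}\quad\text{if }\Delta\ge0 .
\]
\end{enumerate}
\end{theorem}

For $\Delta\ne0$ and $a>0$, the optimal variance is therefore the sum of a local and a global term:
\begin{equation}
  \boxed{\;n\,\mathcal V=\sigma^2+o(1)+e^{n(\Delta+o(1))}.\;}
  \label{eq:main}
\end{equation}
Equation~\eqref{eq:signs} then locates the transition.

\begin{corollary}[Chernoff threshold]
If $I_{\rm C}>\tau$, the yield can be estimated without bias and with variance $(\sigma^2+o(1))/n$. If $I_{\rm C}<\tau$, then for every estimator with vanishing bias $\mathcal V$ grows at least as a positive power of $N$.
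\end{corollary}

\section{Lower bounds on the variance}
\label{sec:lower}

\subsection{The local bound}

We use the Wiener--It\^o expansion, which holds in both models \cite{Janson,LP}. Under background only, every square-integrable $T$ is an orthogonal sum $\sum_{k\ge0}I_k(t_k)$ of multiple integrals with respect to $X$. The kernels $t_k$ are symmetric and square-integrable, and $\E_0[I_k(f)I_k(f')]=k!\,n^k\ip f{f'}$. For bounded $\nu$, with $\inf\nu>-1$ in the Poisson case, $\Lambda_\nu=\sum_kI_k(\nu^{\otimes k})/k!$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
With $f_k=n^kt_k$, the expansion gives
\begin{equation}
  F(\nu):=\E_\nu T=\sum_{k\ge0}\ip{f_k}{\nu^{\otimes k}},
  \qquad \sum_kk!\,n^{-k}\|f_k\|^2<\infty .
  \label{eq:series}
\end{equation}
This series and its gradient converge for every $\nu\in L^2$. If $s$ is a signal of unit yield, then $F(as)=a$ for all $a\ge0$. Comparing powers of $a$ gives $\ip{f_1}s=1$, and $\ip{f_k}{s^{\otimes k}}=0$ for $k\ne1$. Every truncation of the series at degree one or higher, restricted to $B_\mu$, is thus calibrated. Letting the degree grow,
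\[
  \int(\nabla F(\mu))^2(1+\kappa\mu)\ge\sigma^2(\mu).
\]

For bounded $h$ and small $\epsilon$, apply Cauchy--Schwarz to the covariance of $T$ and $\Lambda_{\mu+\epsilon h}/\Lambda_\mu$ under $\mu$:
\[
  \bigl(F(\mu+\epsilon h)-F(\mu)\bigr)^2\le
  \Var_\mu T\,\Bigl[\exp\Bigl(n\epsilon^2\!\int\frac{h^2}{1+\kappa\mu}\Bigr)-1\Bigr].
\]
Divide by $\epsilon^2$ and let $\epsilon\to0$. Then let $h\to(1+\kappa\mu)\nabla F(\mu)$ in $L^2$. This gives $n\Var_\mu T\ge\int(\nabla F(\mu))^2(1+\kappa\mu)$.
\end{proof}

\subsection{The global bound}

Fix a shape $g$. Let $\Lambda_{a,j}$ be the likelihood ratio for yield $a$ at the integer position $j$, and put $S_a=\sum_j\Lambda_{a,j}$. The $N$ supports overlap only in null sets, so the terms are independent and identically distributed under background only. The next lemma shows that the global term in Eq.~\eqref{eq:main} can be read off from a scan of pure background.

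\begin{lemma}[The background-only scan]
\label{lem:scan}
Let $\tau>0$ and $\Delta=\Delta(ag)$. Under background only, $n^{-1}\log S_a\to\Delta$ in probability, and $\E_0S_a^{-2}\le e^{-2n(\Delta-o(1))}$.
\end{lemma}

\begin{proof}
For $a=0$ we have $S_a=N$ and $\Delta=\tau$. Let $a>0$ and $\psi=\psi_{ag}$. For $0<\lambda\le1$, subadditivity gives $\E_0S_a^\lambda\le Ne^{n\psi(\lambda)}$. By Markov's inequality, $n^{-1}\log S_a\le\Delta+o(1)$ in probability. It remains to prove the moment bound, which also implies the reverse inequality.

The function $r(\lambda)=\lambda\psi'(\lambda)-\psi(\lambda)$ increases strictly from $r(0)=0$. The ratio in Eq.~\eqref{eq:Delta} has derivative $(r(\lambda)-\tau)/\lambda^2$. Its minimizer $\lambda_*$ therefore has $r(\lambda_*)=\tau$, or else $\lambda_*=1$ and $r(1)<\tau$. In both cases
\begin{equation}
  \tau-r(\lambda_*)+\psi'(\lambda_*)=\Delta .
  \label{eq:star}
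\end{equation}

Fix $0<\lambda<\lambda_*$, so that $r(\lambda)<\tau$. Under the law with density $\Lambda_{a,j}^\lambda e^{-n\psi(\lambda)}$, the variable $\log\Lambda_{a,j}$ has mean $n\psi'(\lambda)$ and variance $n\psi''(\lambda)$. Chebyshev's inequality and a change of measure give, for large $n$,
\[
  \Pr\nolimits_0\bigl(|\log\Lambda_{a,j}-n\psi'(\lambda)|\le n^{2/3}\bigr)
  \ge\tfrac12e^{-nr(\lambda)-n^{2/3}} .
\]
The number of positions $j$ with this property is binomial, with mean $M\ge e^{n(\tau-r(\lambda)-o(1))}$. It is at least $M/2$ outside an event of probability at most $e^{-M/8}$. Outside that event,
\[
  S_a\ge e^{n(\tau-r(\lambda)+\psi'(\lambda)-o(1))}.
\]
By Cauchy--Schwarz and $S_a\ge\Lambda_{a,0}$, the event itself contributes at most $e^{n\psi(-4)/2-M/16}$ to $\E_0S_a^{-2}$. This is smaller than any exponential in $n$. Let $\lambda\uparrow\lambda_*$ and use Eq.~\eqref{eq:star}.
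\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Here $\tau\ge\Delta>0$. The variable $Z_a=S_a/N$ is the likelihood ratio for a signal at a uniformly chosen integer position. Fix a small yield $q>0$. Since the bias vanishes at $0$ and at $q$,
\[
  \E_0[(T_n-a)(Z_q-1)]=q+o(1).
\]
Two applications of Cauchy--Schwarz give
\begin{equation}
  (q+o(1))^2\le\E_0[(T_n-a)^2Z_a]\;
  \bigl(\E_0(Z_q-1)^4\bigr)^{1/2}\bigl(\E_0Z_a^{-2}\bigr)^{1/2}.
  \label{eq:CS}
\end{equation}
The first factor is the mean squared error at yield $a$, averaged over positions. It is at most $\mathcal V(T_n)+o(1)$. By independence,
\[
  \E_0(Z_q-1)^4\le3N^{-2}\,\E_0(\Lambda_{q,0}-1)^4\le6N^{-2}e^{n\psi_{qg}(4)} .
\]
By Lemma~\ref{lem:scan}, the last factor in Eq.~\eqref{eq:CS} is at most $Ne^{-n(\Delta-o(1))}$. Hence
\[
  \mathcal V(T_n)+o(1)\ge\exp\bigl[n\bigl(\Delta-\tfrac12\psi_{qg}(4)-o(1)\bigr)\bigr].
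\]
Finally, $\psi_{qg}(4)\to0$ as $q\to0$.
\end{proof}

\section{An exactly unbiased estimator}
\label{sec:upper}

The estimator has three components. An alarm vetoes the cells far from a significant excess. A calibrated polynomial plays the role of the local fit. A switch replaces the count by that fit near the excess, without changing the mean.

\subsection{Splitting the data}

Given positive fractions $\rho_r$ with sum one, the data can be written as a sum $X=\sum_rX_r$ of independent data sets with exposures $\rho_rn$ and the same $\mu$. In the Poisson model, assign each event at random to one set. In the Gaussian model, take
\[
  X_r=\rho_rX+\sqrt n\Bigl(\sqrt{\rho_r}\,W_r-\rho_r\sum_l\sqrt{\rho_l}\,W_l\Bigr),
\]
with independent auxiliary white noises $W_l$. Both operations can be carried out within any region separately.

Fix an integer $K\ge3$ and put $\delta=1/K$. We split the data into two \emph{pilots} of exposure $\epsilon n$ and a \emph{main} set $X^{\rm m}$ of exposure $\rho n$, where $\rho=1-2\epsilon$. The number $\epsilon\in(0,\delta]$ is chosen in Lemma~\ref{lem:alarm}. Constants $C,c>0$ may depend on $K$ but not on $n$, and $n$ is large.

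Divide the torus into cells $C_j=j+[0,1)^d$ and define blocks $B_j=j+[-1,2)^d$. Let $|j-k|$ be the sup-distance on the torus. The blocks $B_j$ and $B_k$ are disjoint when $|j-k|\ge3$. The signals
\[
  \mathcal K=\{a\,g(\cdot-t):\ 0\le a\le K,\ g\in\mathcal G,\ t\in[-1,1]^d\}
\]
form a compact subset of $L^2(B_0)$.

\subsection{Alarms and local fits}

\begin{lemma}[Alarm]
\label{lem:alarm}
For small enough $\epsilon$ there is a $\{0,1\}$-valued function $A$ of the main data in $B_0$ such that
\[
  \Pr\nolimits_0(A=1)\le e^{-n(\tau+c)},\qquad
  \Pr\nolimits_\mu(A=0)\le e^{n(\Delta(\mu)-\tau+3\delta)}\quad\text{for all }\mu\in\mathcal K .
\]
\end{lemma}

\begin{proof}
Fix $\nu\in\mathcal K$. Choose $\lambda\in(0,1]$ such that
\[
  s:=\frac{\tau+\psi_\nu(\lambda)}\lambda+\delta\le\Delta(\nu)+2\delta .
\]
Consider the test $\Lambda_\nu>e^{ns}$, computed from the main data. Markov's inequality, applied to $\Lambda_\nu^\lambda$ and to $\Lambda_\nu^{\lambda-1}$, gives
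\begin{align*}
  n^{-1}\log\Pr\nolimits_0(\Lambda_\nu>e^{ns})&\le\rho\psi_\nu(\lambda)-\lambda s,\\
  n^{-1}\log\Pr\nolimits_\mu(\Lambda_\nu\le e^{ns})&\le(1-\lambda)s+\rho\psi_\nu(\lambda)+\rho\ip{\mu-\nu}{h}.
\end{align*}
Here $h=(\lambda-1)\nu$ in the Gaussian model and $h=(1+\nu)^{\lambda-1}-1$ in the Poisson model.

At $\rho=1$ and $\mu=\nu$, the right-hand sides equal $-\tau-\lambda\delta$ and $s-\tau-\lambda\delta$. By continuity, for $\rho$ near one and $\mu$ near $\nu$, they are at most $-\tau-\lambda\delta/2$ and $\Delta(\mu)-\tau+3\delta$. Finitely many of these neighborhoods cover $\mathcal K$. Take $\epsilon$ small enough for all of them, and let $A=1$ if any of the corresponding tests fires.
\end{proof}

By separability, there is a sequence $F_1,F_2,\dots$ of calibrated polynomials on $B_0$ whose kernels are dense among those of calibrated polynomials of each degree. Put
\[
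  \sigma_K^2(\mu)=\min_{l\le K}v_\mu(F_l),\qquad
  \bar\sigma_K^2(a,g)=\max_{t\in[-1,1]^d}\sigma_K^2\bigl(a\,g(\cdot-t)\bigr).
\]
Each $v_\mu(F_l)$ is continuous on $\mathcal K$, because the signals there are uniformly bounded. For $a>0$, Eq.~\eqref{eq:cube} shows that $\sigma_K^2(\mu)$ decreases to a limit that is at most $\sigma^2(\mu)$. Dini's theorem, applied to $\max(\sigma_K^2,\sigma^2)$ as a function of $t$, gives
\begin{equation}
  \lim_{K\to\infty}\bar\sigma_K^2(a,g)\le\sigma^2(ag).
  \label{eq:dini}
\end{equation}

\begin{lemma}[Local fit]
\label{lem:fit}
There is a randomized function $U$ of the main data and the second pilot in $B_0$ with these properties.
\begin{enumerate}
\item[(a)] $\E_\mu U=a$ for every signal supported in $B_0$.
\item[(b)] $\E_\mu U^2$ is finite for every signal, and at most $C$ for every signal with $a\le K$, wherever it lies.
\item[(c)] $n\Var_\mu U\le\sigma_K^2(\mu)/\rho+\delta$ for all $\mu\in\mathcal K$.
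\end{enumerate}
\end{lemma}

\begin{proof}
We first estimate one term $P(\mu)=\ip f{\mu^{\otimes k}}$. Split the main data in $B_0$ into $k$ sets $X_r$ of equal exposure, and write $kX_r/(\rho n)=\mu+\zeta_r$. Put
\[
  \widehat P=\bigl\langle f,(\mu+\zeta_1)\otimes\dots\otimes(\mu+\zeta_k)\bigr\rangle .
\]
The $\zeta_r$ are independent and centered. The integral of a kernel $f'$ against $m\ge1$ distinct ones has mean zero and second moment $(k/\rho n)^m\int f'^2(1+\kappa\mu)^{\otimes m}$. This holds for step functions and defines the integral for all $L^2$ kernels.

Now expand the product. The term with no $\zeta$ is $P(\mu)$. The terms with one $\zeta$ add up to $\ip{\nabla P(\mu)}{X^{\rm m}/(\rho n)-\mu}$. The rest has $L^2$ norm $O(1/n)$. Summing over degrees, we obtain for each $l\le K$ a statistic $\widehat F_l$ with
\[
  \E_\mu\widehat F_l=F_l(\mu),\qquad n\Var_\mu\widehat F_l=v_\mu(F_l)/\rho+o(1),
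\]
uniformly over uniformly bounded $\mu\ge0$ on $B_0$.

Next fix $\eta>0$. Take a finite $\eta$-net of $\mathcal K$, and let $H$ be its span. The second pilot estimates the projection of $\mu$ on $H$ with mean squared error $O(1/n)$. Let $\widehat\mu$ be the net point closest to this estimate. For $\mu\in\mathcal K$ we have $\|\widehat\mu-\mu\|\le5\eta$ with probability $1-O(1/n)$.

Let $U=\widehat F_l$, where $l\le K$ minimizes $v_{\widehat\mu}(F_l)$. This choice is independent of the main data, which gives (a) and (b). Given $l$, the mean of $U$ is $a$, so its variance is the average of the conditional variances. For small $\eta$, (c) follows from the uniform continuity of the $v_\mu(F_l)$ on $\mathcal K$.
\end{proof}

\subsection{Definition of the estimator}

Let $A_j$ and $U_j$ be the translates of $A$ and $U$ to the block $B_j$, with independent randomization for each $j$. The count in cell $j$ and its veto are
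\[
  \xi_j=\frac{X^{\rm m}(\one_{C_j})}{\rho n},\qquad
  V_j=\prod_{|k-j|\ge3}(1-A_k).
\]
The veto uses only main data outside $B_j$. Its background-only mean $p=\E_0V_j$ does not depend on $j$. By Lemma~\ref{lem:alarm} and a union bound, $1-p\le e^{-cn}$.

The switch uses the first pilot $X^{(1)}$. Say that cell $j$ is \emph{flagged}, and write $\chi_j=1$, if $X^{(1)}(\one_{C_j})>2^{-d-1}\delta\epsilon n$. Otherwise put $\chi_j=0$. Then $\pi_0:=\E_0\chi_j\le e^{-cn}$. Define
\[
  \omega_j=\frac{\chi_j-\pi_0}{1-\pi_0}\prod_e(1-\chi_{j-e}),
\]
where $e$ runs over the lexicographically positive vectors in $\{-1,0,1\}^d$. We have $|\omega_j|\le1$. If the signal vanishes on $C_j$, then $\E_\mu\omega_j=0$, because the first factor is centered and independent of the product.

The estimator is
\begin{equation}
  \boxed{\;T=\frac1p\sum_jV_jY_j,\qquad
  Y_j=\omega_jU_j+\Bigl(1-\sum_{|k-j|\le3}\omega_k\Bigr)\xi_j .\;}
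  \label{eq:T}
\end{equation}

\begin{proposition}[Mean and variance]
\label{prop:T}
For every signal, $\E_\mu T=a$. For all $n$ beyond a value that depends on $K$, we have $\Var_0T\le e^{n(\tau+\delta)}$, and every signal with $\delta\le a\le K$ satisfies
\begin{equation}
  \sqrt{n\Var_\mu T}\le
  \sqrt{\bar\sigma_K^2(a,g)/\rho+2\delta}+e^{n(\Delta(\mu)+4\delta)/2}.
  \label{eq:varT}
\end{equation}
\end{proposition}

\begin{proof}
Let $C_i$ be the cell containing the position $t$, and put $I=i+\{0,1\}^d$. The signal is supported in the cells indexed by $I$, and hence in $B_j$ for each $j\in I$.

\medskip\noindent\textit{Mean.}\quad
The variable $Y_j$ uses only the pilots and the main data in $B_j$, so it is independent of $V_j$. The switches are independent of all the $U_j$ and $\xi_j$.

If $j\notin I$, then $\E\omega_j=\E\xi_j=0$, so $\E Y_j=0$. If $j\in I$, the veto sees only background, so $\E V_j=p$. Also $\E U_j=a$, and the sum over $k$ in $Y_j$ includes all of $I$. With $\Omega=\sum_{k\in I}\E\omega_k$, this gives
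\[
  \E_\mu T=\sum_{j\in I}\Bigl(a\,\E\omega_j+(1-\Omega)\int_{C_j}\mu\Bigr)
  =a\Omega+(1-\Omega)a=a .
\]
No restriction on $a$ was used.

\medskip\noindent\textit{Remote cells.}\quad
Let $a\le K$. Write $T=T_{\rm near}+T_{\rm far}$, according to whether $|j-i|\le2$ or $|j-i|\ge3$. If $A_i=1$, every far veto vanishes. If there is no alarm anywhere, every veto equals one. If there is some alarm, at most $5^d$ vetoes are nonzero. In all cases
\[
  p^2T_{\rm far}^2\le(1-A_i)\Bigl[\Bigl(\sum_{\rm far}Y_j\Bigr)^2+5^d\sum_{\rm far}Y_j^2\Bigr].
\]
The bracket does not involve the main data in $B_i$, so it is independent of $A_i$. The far $Y_j$ are centered and have bounded second moments. Moreover $Y_j$ and $Y_k$ are independent when $|j-k|\ge9$. The bracket therefore has mean at most $CN$, and
\begin{equation}
  \E T_{\rm far}^2\le CN\Pr\nolimits_\mu(A_i=0).
  \label{eq:far}
\end{equation}
By Lemma~\ref{lem:alarm}, $n\E T_{\rm far}^2\le e^{n(\Delta+4\delta)}$. The near part has at most $5^d$ terms, so $\E T_{\rm near}^2\le C$. Together with Eq.~\eqref{eq:far}, this proves the bound at $a=0$.

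\medskip\noindent\textit{Cells near the signal.}\quad
Let $\delta\le a\le K$. Let $\mathcal E$ be the event that some cell of $I$ is flagged and that no cell outside $I$ within distance five of $i$ is flagged. Some cell of $I$ carries a yield of at least $2^{-d}\delta$. The Gaussian and Poisson tail bounds thus give $\Pr_\mu(\mathcal E^c)\le e^{-cn}$.

On $\mathcal E$, let $j_*$ be the lexicographically first flagged cell of $I$. Then $\omega_{j_*}=1$, and $\omega_k=0$ for the other flagged cells of $I$. Every unflagged cell has $|\omega_k|\le2\pi_0$. For each near $j$, the sum over $k$ in $Y_j$ includes $j_*$ and stays within distance five of $i$. Hence, on $\mathcal E$,
\[
  \bigl|Y_j-\one\{j=j_*\}U_j\bigr|\le C\pi_0(|U_j|+|\xi_j|).
\]
Both $\mathcal E$ and $j_*$ depend only on the first pilot, which is independent of the $U_j$, $V_j$ and $\xi_j$. Conditioning on that pilot gives
\[
  \|T_{\rm near}-a\|_2\le\max_{j\in I}\|p^{-1}V_jU_j-a\|_2+Ce^{-cn}.
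\]
For $j\in I$, independence gives $\E(p^{-1}V_jU_j-U_j)^2=\frac{1-p}p\E U_j^2\le Ce^{-cn}$. By Lemma~\ref{lem:fit}(c), it follows that $n\E(T_{\rm near}-a)^2\le\bar\sigma_K^2/\rho+2\delta$. The triangle inequality now gives Eq.~\eqref{eq:varT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $K=K_n$ tend to infinity slowly enough that Proposition~\ref{prop:T} applies at exposure $n$, and let $T_n$ be the resulting estimator. For small $n$, use the total count $X(1)/n$. Each $T_n$ is unbiased and has finite variances.

At $a=0$ we have $\Delta=\tau$, and the claim follows from the bound on $\Var_0T$. A fixed $a>0$ eventually lies in $[\delta,K]$, while $\delta\to0$ and $\rho\to1$. If $\Delta\ge0$, Eqs.~\eqref{eq:dini} and~\eqref{eq:varT} give $\mathcal V(T_n)\le e^{n(\Delta+o(1))}$. If $\Delta<0$, they give $\limsup n\mathcal V(T_n)\le\sigma^2$, and part (i) gives the reverse inequality.
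\end{proof}

\section{Examples and thresholds}
\label{sec:examples}

\subsection{Location and location--scale models}

Suppose that the signal depends smoothly on $a$ and on $D$ template coordinates $\theta$. The Cram\'er--Rao bound for the yield is $\sigma_{\rm CR}^2/n$, where
\begin{equation}
  \sigma_{\rm CR}^2=\min\Bigl\{\int f^2(1+\kappa\mu):\
  \ip f{\partial_a\mu}=1,\ \ip f{\partial_\theta\mu}=0\Bigr\}.
  \label{eq:CR}
\end{equation}
This bound asks only for unbiasedness to first order around $\mu$. For the two kinds of family considered in \cite{Dorigo}, exact unbiasedness at all signals adds nothing to it.

\begin{proposition}[Efficiency]
\label{prop:eff}
Let the shape $g$ have a square-integrable gradient on $\R^d$. Let $\mathcal G=\{g\}$, or $\mathcal G=\{w^{-d}g(\cdot/w):w_0\le w\le1\}$ with $0<w_0<1$. Then $\sigma^2(\mu)=\sigma_{\rm CR}^2(\mu)$ for every nonzero signal, in both noise models.
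\end{proposition}

\begin{proof}
Here $\theta=t$ or $\theta=(t,w)$. Differentiating $F(\mu)=a$ shows that the gradient of a calibrated polynomial obeys the constraints in Eq.~\eqref{eq:CR}. So $\sigma^2\ge\sigma_{\rm CR}^2$.

For the converse, let $\mathcal P$ be the space of ordinary polynomials on $B_\mu$ of degree at most $m$, where $m\ge2$. For $\nu$ near $\mu$, consider the mass $\int\nu$, the centroid, and the central moments $M_\alpha$ of $\nu/\!\int\nu$ with $2\le|\alpha|\le m$. These are smooth coordinates on the space of moments of order at most $m$. Their gradients at $\mu$ therefore form a basis of $\mathcal P$.

On signals, $M_\alpha=c_\alpha w^{|\alpha|}$ for constants $c_\alpha$, and $c_\beta>0$ for $\beta=(2,0,\dots,0)$. In the location model, take the relations $M_\alpha-c_\alpha$. In the location--scale model, take for each $\alpha\ne\beta$ the relation
\[
  M_\alpha\quad\text{if }c_\alpha=0,\qquad
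  (M_\alpha/c_\alpha)^2-(M_\beta/c_\beta)^{|\alpha|}\quad\text{otherwise}.
\]
After multiplication by a power of $\int\nu$, each relation is a polynomial in $\nu$ that vanishes on all signals supported in $B_\mu$.

There are $\dim\mathcal P-1-D$ relations. Their gradients at $\mu$ are linearly independent and are orthogonal to $\partial_a\mu$ and $\partial_\theta\mu$. These $1+D$ derivatives are independent as functionals on $\mathcal P$, because the mass, the centroid and $M_\beta$ determine $(a,\theta)$ smoothly. Hence the gradients span the whole subspace of $\mathcal P$ orthogonal to them.

If $f\in\mathcal P$ obeys the constraints in Eq.~\eqref{eq:CR}, then $f-1$ lies in that subspace. Adding a combination of the relations to $\int\nu$ gives a calibrated polynomial with gradient $f$. As $m\to\infty$, such $f$ are dense among the solutions of the constraints in $L^2(B_\mu)$. Indeed, one can approximate by any polynomial and then restore the constraints with a small quadratic. So $\sigma^2\le\sigma_{\rm CR}^2$.
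\end{proof}

\begin{remark}[Why polynomial identities matter]
Consider shapes $g_0+\eta h_1+e^\eta h_2$, with $\eta\in[0,1]$ and $\int h_1=\int h_2=0$. On the span of $g_0,h_1,h_2$, a calibrated $F$ is an ordinary polynomial $P$ with $P(a,a\eta,ae^\eta)=a$. Since $\eta$ and $e^\eta$ satisfy no polynomial identity, $P(x,y,z)=x$. The gradient of $F$ is then orthogonal to both $h_1$ and $h_2$. An exactly unbiased estimator pays for two shape parameters, although the model has only one.
\end{remark}

\begin{remark}[Why we estimate the yield]
Suppose that $T$ has finite variance under background only and has mean $a\,c(g)$ at every signal. By Eq.~\eqref{eq:series}, $\ip{f_1}{g(\cdot-t)}=c(g)$ for all $t$. Averaging over $t$ gives $c(g)=N^{-1}\int f_1$, which does not depend on $g$. So when the width floats, $Q=\sqrt n\,a\|g\|$ has no unbiased estimator of finite variance. For a fixed shape, $Q$ and the yield are proportional.
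\end{remark}

\subsection{Gaussian noise}

Here $nI_{\rm KL}=Q^2/2$ and $nI_{\rm C}=Q^2/8$. For $\tau>0$, minimizing in Eq.~\eqref{eq:Delta} gives
\[
  n\Delta=\log N-\tfrac12\bigl(Q-\sqrt{2\log N}\bigr)_+^2+o(\log N).
\]
In the location model $g$ is orthogonal to its derivatives, so $\sigma^2=1/\|g\|^2$. The unbiased estimator $\widetilde Q=\sqrt n\,\|g\|\,T_n$ therefore has
\begin{equation}
  \mathcal V(\widetilde Q)=1+o(1)+N^{1+o(1)}
  \exp\Bigl[-\tfrac12\bigl(Q-\sqrt{2\log N}\bigr)_+^2\Bigr]
\end{equation}
away from the critical case $\Delta=0$. In these units, the hypothesis of Theorem~\ref{thm:main}(ii) asks only for a bias that is $o(\sqrt{\log N})$. The lower bound thus applies to any correction that leaves a vanishing fraction of the greedy bias at $Q=0$.

\begin{remark}[Line shapes with tails]
\label{rem:tails}
In Gaussian noise, Theorem~\ref{thm:main}(ii) also holds for an untruncated Gaussian line shape. Fix $\gamma>\|g\|^2$. Copies $g_j$ on a sufficiently coarse lattice have a Gram matrix $G$ of norm at most $\gamma$, and their number has the same exponent $\tau$. For these signals the vector $(X(g_k))_k$ is sufficient, with law $\mathcal N(naGe_j,nG)$. It can be simulated from $y\sim\mathcal N(na\sqrt\gamma\,e_j,nI)$, by adding to $Gy/\sqrt\gamma$ an independent Gaussian noise of covariance $n(G-G^2/\gamma)$. The proof of (ii) applies to $y$, whose templates are orthogonal. Now let $\gamma\downarrow\|g\|^2$.
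\end{remark}

\subsection{Poisson counts}

Take a rectangular line shape, with $b=n$ expected background events per cell and $s=na$ expected signal events. Put $h(y)=y\log y-y+1$. Equation~\eqref{eq:psi} gives
\[
  nI_{\rm KL}=b\,h(1+s/b),\qquad
  nI_{\rm C}=b\,h\Bigl(\frac{s/b}{\log(1+s/b)}\Bigr).
\]
Setting each equal to $\log N$ defines the discovery threshold $s_{\rm d}$ and the threshold $s_{\rm u}$ for unbiased measurement. They are related by
\begin{equation}
  \frac{s_{\rm u}}{\log(1+s_{\rm u}/b)}=b+s_{\rm d}.
\end{equation}
Since $x/\log(1+x)<1+x/2$, we have $s_{\rm u}>2s_{\rm d}$. The ratio tends to two when $b\gg\log N$. At $b=\log N$ one finds $s_{\rm d}\simeq1.72\,b$ and $s_{\rm u}\simeq4.76\,b$.

\section{Conclusions}
\label{sec:conclusions}

The greedy bump bias can be removed exactly, at all signal strengths, in Gaussian and in Poisson data. The least variance compatible with this has two terms. The local term depends on the polynomial identities among the templates, and it is the Cram\'er--Rao bound when the position and width float. The global term is, to exponential order, the sum of the likelihood ratios in a scan of pure background. In the construction it arises as the trials factor times the probability of missing the signal, Eq.~\eqref{eq:far}.

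It follows that discovery and unbiased measurement have different thresholds. When $I_{\rm C}<\tau<I_{\rm KL}$, the alarms of Lemma~\ref{lem:alarm} find the signal with probability tending to one, at a vanishing global false-alarm rate. Yet every estimator with vanishing bias has a diverging variance there. It must respond on average to signals too weak to be seen, and this makes it very noisy on the rare occasions when a strong signal is missed.

\subsection{Scope and open directions}

The construction needs line shapes of bounded support and a known uniform background. For unbounded tails we have proved only the lower bound of Remark~\ref{rem:tails}. Whether an exactly unbiased estimator attains it is open, as is the treatment of a fitted background.

The global term is determined up to a factor $e^{o(n)}$. The theorem therefore does not describe the critical case $I_{\rm C}=\tau$, nor how quickly the limit is approached for realistic trials factors. A finer analysis of the background-only sum $S_a$ would be the natural starting point for both questions.

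\end{document}
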